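# Sampling of the Wiener Process over a Queue with Signal-Dependent Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Polyanskiy, and Uysal found the optimal sampler of a Wiener process for a queue whose i.i.d. service times are independent of the signal. We determine how much of their result survives when the server may react causally to the signal. We require that each service time have a prescribed law, with finite second moment, conditionally on everything that precedes its start. Among samplers that wait for an idle server and use the last-sample estimator, a fixed threshold is minimax optimal when the sampling rate is unconstrained. Under a rate constraint, slowly adapted thresholds approach the minimax value. For every service law and rate constraint, an explicit threshold keeps the mean square error within a factor $\sqrt3+\sqrt2$ of the optimum under independence. This factor is best possible over service laws, even if arbitrary samplers, packet contents, and estimators are allowed. Conversely, with the last-sample estimator, a sign-symmetric server can lower the optimal error by at most the same factor, and this is also sharp.

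## I. Introduction

In many real-time monitoring systems, the delay of a status update is influenced by the quantity being monitored. The motion of a vehicle affects the link over which it reports its position. A compromised relay can observe a plant and withhold a packet just when the plant starts to drift. In both cases, the delays may still form an i.i.d. sequence with the expected distribution.

Consider a sampler that observes a standard Wiener process $W_t$ and sends samples to an estimator through a first-in, first-out queue. Sun, Polyanskiy, and Uysal [1] solved this problem for i.i.d. service times that are *independent of $W$*. Their optimal sampler waits until the server is idle and the estimation error reaches a threshold. Both the threshold and the optimal mean square error (MSE), which we denote by $\mathsf{mse}_{\rm ind}$, are expressed through $W_Y$, the displacement of the signal during one service time $Y$.

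Without independence, the law of $Y$ no longer determines that of $W_Y$. The server can also correlate this displacement with the error that the packet in service is meant to correct. Successive samples then interact, and the per-sample decomposition of [1] fails. We study servers that keep the conditional law of each service time fixed but otherwise react to the signal in any causal way. Our results are the following.

- Among samplers that wait for an idle server and use the last-sample estimator, a threshold policy is minimax optimal for every service law with finite second moment and every price per sample (Theorem 1). We also characterize the value under a sampling rate constraint (Theorem 2).
- An explicit threshold guarantees an MSE of at most $(\sqrt3+\sqrt2)\,\mathsf{mse}_{\rm ind}$. We construct service laws and servers showing that no combination of sampler, packet contents, and estimator can guarantee a smaller factor (Theorem 3).
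- If the sampler of [1] is used unchanged and there is no rate constraint, the sharp factor is $3+\sqrt6$ (Theorem 4).
- A cooperating server cannot bring the MSE of any scheme below $\mathsf{mse}_{\rm ind}/13$. For sign-symmetric servers and the last-sample estimator, the sharp bound is $(\sqrt3-\sqrt2)\,\mathsf{mse}_{\rm ind}$ (Theorem 5).

Section II reviews earlier work, and Section III gives the model. The theorems are stated in Section IV and proven in Sections V and VI. Section VII contains examples.

## II. Related Work

The advantage of threshold sampling over periodic sampling goes back to Åström and Bernhardsson [2]. The queueing formulation of [1] has been extended to Ornstein–Uhlenbeck signals [3], unknown delay statistics [4], unreliable channels [5], and costly measurements [6]. In these extensions the delays remain independent of the signal. Unknown bounded delays were studied in [7], where the question is the transmission rate needed for stabilization. Statistically hidden attacks were studied in [8], where the attacker alters data rather than timing. We know of no earlier minimax sampler or sharp error bound for signal-dependent service times with a prescribed law.

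Several of our tools are known. Davis [9] proved that the best constants comparing $\mathbb E[W_\tau^4]$ with $\mathbb E[\tau^2]$, over square-integrable stopping times, are $(3\pm\sqrt6)^2$. Our constants originate there. Lemma 1 extends his inequalities to a nonzero initial error, and our extremal servers use the square-root boundaries of [9], [10].

Lemma 5 is a form of the zero-delay converse of Guo and Kostina [11]. We prove the version we need by the majorization method of [12], [13]. The server's one-step problem is a distribution-constrained optimal stopping problem in the sense of [14], [15]. The price update in Section V-D is the virtual-queue method [16], and the use of fourth moments to account for the error follows [1].

## III. System Model and Problem Formulation

### A. Signal-dependent Servers

Sample $i$ is taken at time $S_i$, enters service at $G_i=\max(S_i,D_{i-1})$, and is delivered at $D_i=G_i+Y_i$. We set $S_0=G_0=D_0=0$ and $W_0=0$. Throughout, $\mu$ is a law on $[0,\infty)$ with mean $m_1>0$ and second moment $m_2<\infty$.

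A *rule* is a randomized stopping time $Y$ of a standard Wiener process $B$ such that $Y\sim\mu$. We write $V=B_Y$. The *reflection* of a rule is the same rule applied to $-B$. A rule is *symmetric* if $(B,Y)$ and $(-B,Y)$ have the same law.

Let $\mathcal R$ be a family of rules. At time $G_i$, an *$\mathcal R$-server* selects a rule from $\mathcal R$ as a measurable function of the whole history. It obtains $Y_i$ by applying this rule, with fresh randomness, to $B_t=W_{G_i+t}-W_{G_i}$. We speak of a *causal server* when $\mathcal R$ contains all rules, and of a *symmetric server* when $\mathcal R$ consists of the symmetric rules.

For every such server, $Y_i$ is independent of the history before its service starts. In particular, the $Y_i$ are i.i.d. with law $\mu$. The server of [1] always uses the rule that ignores $B$.

### B. Sampling and Estimation Policies

A *sampler* chooses $S_1\le S_2\le\cdots$ causally from the signal, the deliveries, and private randomness, with $\mathbb E[S_i^2]<\infty$.

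An *estimator* outputs $\hat W_t=\varphi_i(t)$ for $t\in[D_i,D_{i+1})$, where the curve $\varphi_i$ may be any measurable function of the history up to the $i$-th delivery. This covers arbitrary packet contents, as well as inference from delivery times and from silence. A *scheme* is a sampler together with an estimator.

The *last-sample estimator* of [1] is $\varphi_i\equiv W_{S_i}$. Let $\Pi_1$ be the set of schemes that use this estimator and satisfy $S_{i+1}\ge D_i$ for all $i$. Under independence, the latter restriction costs nothing [1, Lemma 1]. The *threshold policy* $\pi_\beta\in\Pi_1$ is
$$S_{i+1}=\inf\{t\ge D_i:(W_t-W_{S_i})^2\ge\beta\}.$$

### C. Minimax Sampling Problem

For a scheme $\pi$, a server $\sigma$, and a price $\kappa\ge0$ per sample, define
$$\mathsf{cost}_\kappa(\pi,\sigma)=\limsup_{n\to\infty}\frac{\mathbb E\int_0^{D_n}(W_t-\hat W_t)^2dt+\kappa n}{\mathbb E[D_n]},\qquad \mathsf{mse}=\mathsf{cost}_0 .$$
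This is the ratio form of the average error discussed in [1, Section III-B]. Given $f_{\max}\in(0,\infty]$, the scheme is *feasible* under $\sigma$ if
$$\liminf_{n\to\infty}\mathbb E[S_n]/n\ge1/f_{\max}.$$
We seek a scheme that is feasible under every server and has the least worst-case MSE.

Our benchmark is [1, Theorem 1]. Let $Y\sim\mu$ be independent of $W$, and put $Q=\max(\beta_0,W_Y^2)$. The optimal policy under independence is $\pi_{\beta_0}$, where
$$\mathbb E[Q]=\max\Big(\frac1{f_{\max}},\frac{\mathbb E[Q^2]}{2\beta_0}\Big),\qquad \mathsf{mse}_{\rm ind}=m_1+\frac{\mathbb E[Q^2]}{6\,\mathbb E[Q]}.\tag{1}$$

## IV. Optimal Sampling Policies

### A. Minimax Sampling

**Theorem 1.** *Let $\mathcal R$ be a nonempty family of rules that is closed under reflection, and let $\kappa\ge0$. There exist $c,\beta>0$ and even functions $h,u:\mathbb R\to\mathbb R$ such that*
$$\begin{aligned}
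h(x)&=\sup_{\mathcal R}\mathbb E\big[\tfrac23xV^3+u(V)\big],\\
\Psi(x)&\triangleq\tfrac16x^4-cx^2+\kappa+h(x)\ge0,\qquad \Psi(\sqrt\beta)=0,\\
u(x)&=\Psi(x)\,1_{\{x^2\ge\beta\}}.
\end{aligned}\tag{2}$$
*For every such solution, with $\sigma$ ranging over the $\mathcal R$-servers,*
$$v(\kappa)\triangleq\min_{\pi\in\Pi_1}\sup_\sigma\mathsf{cost}_\kappa(\pi,\sigma)=\sup_\sigma\inf_{\pi\in\Pi_1}\mathsf{cost}_\kappa(\pi,\sigma)=m_1+c.$$
*The minimum is attained by $\pi_\beta$, and $2c\le\beta\le3c$.*

*Proof.* See Section V. ∎

Suppose that $\mathcal R$ consists of a symmetric rule and its reflection. Then $h$ is constant, and (2) becomes
$$\beta=3c,\qquad \beta^2=6\kappa+\mathbb E[(V^2-\beta)_+^2].\tag{3}$$
For the independent rule and $\kappa=0$, this is (1) with $f_{\max}=\infty$. In general, the term $\frac23xV^3$ rewards the server for skewing the displacement in the direction of the current error.

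Under a rate constraint there is a further difficulty, because the server influences the sampling rate of $\pi_\beta$. The sampler can compensate by adjusting its threshold.

**Theorem 2.** *Let $\mathcal R$ be as in Theorem 1, and let $f_{\max}<\infty$. Then*
$$\inf_\pi\sup_\sigma\mathsf{mse}(\pi,\sigma)=\sup_\sigma\inf_\pi\mathsf{mse}(\pi,\sigma)=\sup_{\kappa\ge0}\,[v(\kappa)-\kappa f_{\max}].$$
*The first infimum is over $\pi\in\Pi_1$ feasible under every $\mathcal R$-server, and the second is over $\pi\in\Pi_1$ feasible under $\sigma$. The first is approached by threshold policies whose threshold is updated once per block of samples.*

*Proof.* See Section V-D. ∎

### B. The Largest Loss from Dependence

**Theorem 3.** *Fix $f_{\max}\in(0,\infty]$.*

*(a) Let $b=\max\{1/f_{\max},(3+\sqrt6)\sqrt{m_2}\}$. For every $\mu$ and every causal server $\sigma$, the policy $\pi_b$ is feasible and*
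$$\mathsf{mse}(\pi_b,\sigma)\le(\sqrt3+\sqrt2)\,\mathsf{mse}_{\rm ind}.$$

*(b) For every $\epsilon>0$, there are a law $\mu$ of bounded support and a symmetric server $\sigma$ under which every scheme $\pi$ satisfies*
$$\mathsf{mse}(\pi,\sigma)\ge(\sqrt3+\sqrt2-\epsilon)\,\mathsf{mse}_{\rm ind}.$$

**Theorem 4.** *If $f_{\max}=\infty$, then $\mathsf{mse}(\pi_{\beta_0},\sigma)\le(3+\sqrt6)\,\mathsf{mse}_{\rm ind}$ for every $\mu$ and every causal server $\sigma$. No smaller constant has this property.*

*Proofs.* See Section VI. ∎

Thus retuning the threshold lowers the worst-case factor from about $5.45$ to about $3.15$. The latter cannot be reduced by coding, by sampling while the server is busy, or by an estimator that knows the server's strategy.

### C. The Largest Gain from Dependence

**Theorem 5.** *Fix $f_{\max}\in(0,\infty]$, and let the scheme $\pi$ be feasible under the causal server $\sigma$.*

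*(a) We have $\mathsf{mse}(\pi,\sigma)\ge\mathsf{mse}_{\rm ind}/13$.*

*(b) If $\sigma$ is symmetric and $\pi$ uses the last-sample estimator, then $\mathsf{mse}(\pi,\sigma)\ge(\sqrt3-\sqrt2)\,\mathsf{mse}_{\rm ind}$. This constant is best possible over all $\mu$ and all such $\sigma$ and $\pi$.*

*Proof.* See Section VI-D. ∎

## V. Proofs of Theorems 1 and 2

We first compute the error accumulated up to a stopping time. We then solve (2), verify that a solution gives the value of the game, and finally treat the rate constraint.

### A. The Error up to a Stopping Time

Let $z_\pm=3\pm\sqrt6$ be the roots of $z^2-6z+3=0$. Note that $z_\pm/\sqrt3=\sqrt3\pm\sqrt2$.

**Lemma 1.** *Let $\tau$ be a randomized stopping time of $B$ with $\mathbb E[\tau^2]<\infty$. Then $\mathbb E[B_\tau]=0$ and $\mathbb E[B_\tau^2]=\mathbb E[\tau]$. Moreover, for $x\in\mathbb R$ and $z\in\{z_+,z_-\}$,*
$$\mathbb E\int_0^\tau(x+B_t)^2dt=\frac{\mathbb E[(x+B_\tau)^4]-x^4}6=x^2\mathbb E[\tau]+\tfrac23x\,\mathbb E[B_\tau^3]+\tfrac16\mathbb E[B_\tau^4],\tag{4}$$
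$$\mathbb E\int_0^\tau(x+B_t)^2dt=\frac z3x^2\mathbb E[\tau]+\frac{z^2}6\mathbb E[\tau^2]-\frac{\mathbb E[(B_\tau^2+2xB_\tau-z\tau)^2]}{2(z-3)}.\tag{5}$$

*Proof.* See Appendix A. ∎

Taking $x=0$ recovers the inequalities of Davis:
$$z_-^2\,\mathbb E[\tau^2]\le\mathbb E[B_\tau^4]\le z_+^2\,\mathbb E[\tau^2].\tag{6}$$

For a scheme in $\Pi_1$, let $V_i=W_{D_i}-W_{S_i}$ be the error just after delivery $i$. Let $X_i=W_{S_{i+1}}-W_{S_i}$ be the error at the next sampling time, and let $C_i=\int_{D_i}^{D_{i+1}}(W_t-\hat W_t)^2dt$. Write $\mathbb E_i$ for expectation given the history up to delivery $i$. Applying Lemma 1 to the idle period and then to the service period gives $\mathbb E_i[X_i]=V_i$ and
$$\mathbb E_i[D_{i+1}-D_i]=\mathbb E_i[X_i^2]-V_i^2+m_1,\tag{7}$$
$$\mathbb E_i[C_i]=\mathbb E_i\Big[\frac{X_i^4-V_i^4}6+m_1X_i^2+\frac23X_iV_{i+1}^3+\frac{V_{i+1}^4}6\Big].\tag{8}$$
Here $V_0=0$ and $\mathbb E_i[V_{i+1}^2]=m_1$, so $\mathbb E[S_n]=\sum_{i<n}\mathbb E[X_i^2]$. Under $\pi_\beta$ we have $X_i^2=\max(\beta,V_i^2)$.

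### B. Solution of (2)

By (6), the constants $L=\frac23\sup_{\mathcal R}|\mathbb E[V^3]|$ and $M=\sup_{\mathcal R}\mathbb E[V^4/6+L|V|]$ are finite. Let $\mathcal H$ be the set of even, convex, nonnegative, $L$-Lipschitz functions $h$ such that $h(0)\le M$ and $h(x)/x$ is nonincreasing on $(0,\infty)$. For $h\in\mathcal H$, define
$$c_h=\inf_{x>0}\Big[\frac{x^2}6+\frac{\kappa+h(x)}{x^2}\Big],\qquad \Psi_h(x)=\frac{x^4}6-c_hx^2+\kappa+h(x),\qquad u_h(x)=\inf_{y\ge|x|}\Psi_h(y).$$

The next lemma is the source of the threshold structure. The monotonicity of $h(x)/x$ forces the positive zero of $\Psi_h$ to lie beyond the region where $\Psi_h$ can fail to be convex.

**Lemma 2.** *If $h\in\mathcal H$ and $\kappa+h\not\equiv0$, then $\Psi_h\ge0$ has a unique positive zero $a$, and $2c_h\le a^2\le3c_h$. Moreover, $u_h=\Psi_h1_{\{|x|\ge a\}}$, and $u_h$ is convex.*

*Proof.* The function $h$ is nondecreasing on $[0,\infty)$, and $h(x)/x$ is nonincreasing. Hence $\kappa+h(1)>0$, and
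$$\kappa+h(x)\ge(\kappa+h(1))\min(x,1),\qquad x>0.\tag{9}$$
The infimum defining $c_h$ is therefore attained at some $a>0$. Thus $\Psi_h\ge0=\Psi_h(a)$.

The function
$$\frac{\Psi_h(x)}x=\frac{x^3}6-c_hx+\frac{\kappa+h(x)}x$$
is nonnegative and strictly decreasing on $(0,\sqrt{2c_h}\,]$. So every positive zero satisfies $a^2\ge2c_h$. Similarly, $\Psi_h$ is strictly increasing on $[\sqrt{3c_h},\infty)$, so $a^2\le3c_h$.

Finally, $\Psi_h$ is strictly convex on $[\sqrt{c_h},\infty)$. The zero is therefore unique, and $\Psi_h$ is convex and increasing on $[a,\infty)$. The claims about $u_h$ follow. ∎

If $\kappa+h\equiv0$, then $c_h=0$ and $u_h=x^4/6$, and we set $a=0$. In all cases, writing $u_h(x)=\Psi_h(x)-\Psi_h(a)$ for $|x|\ge a$ gives
$$0\le u_h(x)\le x^4/6+L|x|,\qquad |u_h(x)-x^4/6|\le C(1+x^2).\tag{10}$$
The constant $C$ is uniform over $h\in\mathcal H$ and bounded $\kappa$, because
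$$\sqrt{2\kappa/3}\le c_h\le C'(1+\sqrt\kappa)\tag{11}$$
with $C'$ depending only on $L$ and $M$. For the upper bound in (11), take $x=(1+\kappa)^{1/4}$ in the definition of $c_h$.

**Lemma 3.** *System (2) has a solution. Every solution satisfies $h\in\mathcal H$, $\kappa+h\not\equiv0$, $c=c_h$, and $u=u_h$.*

*Proof.* See Appendix B. ∎

### C. Verification

Fix a solution of (2). Put $v=m_1+c$ and $J(x)=u(x)-x^4/6+vx^2$. By (10), $|J(x)|\le C(1+x^2)$, so $\mathbb E|J(V_i)|$ is bounded in $i$.

Let $\Delta_i\ge0$ be the amount by which the rule selected for packet $i+1$ falls short of the supremum defining $h(X_i)$. Combining (7), (8), and $\mathbb E_i[V_{i+1}^2]=m_1$ yields
$$\mathbb E_i\big[C_i+\kappa-v(D_{i+1}-D_i)+J(V_{i+1})\big]-J(V_i)=\mathbb E_i[\Psi(X_i)]-u(V_i)-\mathbb E_i[\Delta_i].\tag{12}$$

Under $\pi_\beta$ we have $\Psi(X_i)=u(V_i)$, so the right side is nonpositive. Summing over $i<n$ and using $\mathbb E[D_n]\ge nm_1$ shows that $\mathsf{cost}_\kappa(\pi_\beta,\sigma)\le v$ for every $\mathcal R$-server.

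For an arbitrary $\pi\in\Pi_1$, Lemma 2 and Jensen's inequality give
$$\mathbb E_i[\Psi(X_i)]\ge\mathbb E_i[u(X_i)]\ge u(V_i).$$
The pairs $(\mathbb E[V^3],\mathbb E[u(V)])$ form a subset of the separable space $\mathbb R^2$, so a countable subfamily of $\mathcal R$ yields the same function $h$. Let $\sigma_\epsilon$ select the first rule in this subfamily with $\Delta_i\le\epsilon$. This selection is measurable. Under $\sigma_\epsilon$, summing (12) gives
$$\mathbb E\int_0^{D_n}(W_t-\hat W_t)^2dt\ge v\,\mathbb E[D_n]-(\kappa+\epsilon)n-C.\tag{13}$$
Hence $\mathsf{cost}_\kappa(\pi,\sigma_\epsilon)\ge v-\epsilon/m_1$ for all $\pi\in\Pi_1$. Together with Lemmas 2 and 3, this proves Theorem 1. ∎

### D. The Rate Constraint

Write $f=f_{\max}$ and $v^*=\sup_\kappa[v(\kappa)-\kappa f]$, which is finite by (11). By (13), every $\pi\in\Pi_1$ that is feasible under $\sigma_\epsilon$ has MSE at least $v(\kappa)-(\kappa+\epsilon)f$. So the sup-inf in Theorem 2 is at least $v^*$. It remains to bound the inf-sup from above.

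For each $\kappa$, fix a solution of (2), with threshold $\beta(\kappa)$. Take an integer $N\ge1$ and $\eta\in(0,1]$, and set $\lambda_0=0$. Block $j$ consists of the indices $jN\le i<(j+1)N$. In this block use the threshold $\beta(\kappa_j)$, where $\kappa_j=\eta\lfloor\lambda_j/\eta\rfloor$. At the end of the block, set
$$A_j=\frac fN\sum_{i\in\text{block }j}X_i^2-1,\qquad\lambda_{j+1}=(\lambda_j-\eta A_j)_+.$$

By (11) and $\beta\ge2c$, there is a $K$ such that $\beta(\kappa)\ge1/f$ for $\kappa\ge K$. Thus $A_j\ge0$ whenever $\lambda_j\ge K+1$. Since always $A_j\ge-1$, we get $\lambda_j\le K+2$ for all $j$. By (6) and (11), it follows that $\mathbb E[A_j^2]\le C$. Here and below, $C$ does not depend on $j$, $N$, $\eta$, or the server.

From $\lambda_{j+1}\ge\lambda_j-\eta A_j$ we obtain $\sum_{j<k}A_j\ge-(K+2)/\eta$. Therefore
$$f\,\mathbb E[S_{kN}]\ge kN-N(K+2)/\eta,$$
and the policy is feasible under every server.

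Now sum (12) over block $j$, and use $v(\kappa_j)\le v^*+\kappa_jf$ together with (7). This gives
$$\mathbb E\sum_{i\in\text{block }j}\big[C_i-v^*(D_{i+1}-D_i)\big]\le N\,\mathbb E[\kappa_jA_j]+C.$$
Summing $\lambda_{j+1}^2\le\lambda_j^2-2\eta\lambda_jA_j+\eta^2A_j^2$ gives $\sum_{j<k}\lambda_jA_j\le\frac\eta2\sum_{j<k}A_j^2$. Since $|\kappa_j-\lambda_j|\le\eta$, we conclude that $\sum_{j<k}\mathbb E[\kappa_jA_j]\le C\eta k$.

An incomplete block has bounded expected cost. Hence the MSE is at most $v^*+C(\eta+1/N)/m_1$ under every server. Letting $\eta\to0$ and $N\to\infty$ proves Theorem 2. ∎

## VI. Proofs of Theorems 3–5

We use the following consequences of (1).

**Lemma 4.** *For every $\mu$ and $f_{\max}$,*
$$\max\Big\{\frac{2m_1}3+\sqrt{\frac{m_2}3},\ m_1+\frac1{6f_{\max}}\Big\}\le\mathsf{mse}_{\rm ind}\le m_1+\max\Big\{\sqrt{\frac{m_2}3},\ \frac1{3f_{\max}}\Big\}.\tag{14}$$
*If $f_{\max}=\infty$, then $\mathsf{mse}_{\rm ind}=m_1+\beta_0/3$ and $\beta_0^2\le3m_2\le\beta_0^2+2\beta_0m_1$.*

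*Proof.* See Appendix C. ∎

### A. Upper Bounds

Consider $\pi_b$, for any $b>0$, under any causal server. The idle part of $C_i$ has mean $\mathbb E[X_i^4-V_i^4]/6\le b^2/6$. By (5) with $z=z_+$, the service part has mean at most $\frac{z_+}3m_1\mathbb E[X_i^2]+\frac{z_+^2}6m_2$. By (7), $\mathbb E[D_{i+1}-D_i]\ge\mathbb E[X_i^2]\ge b$. Therefore
$$\mathsf{mse}(\pi_b,\sigma)\le\frac{z_+m_1}3+\frac{b^2+z_+^2m_2}{6b},\qquad\mathbb E[S_n]\ge nb.\tag{15}$$

*Proof of Theorem 3(a).* Feasibility follows from $b\ge1/f_{\max}$. If $b=z_+\sqrt{m_2}$, then (14) and (15) give
$$\mathsf{mse}(\pi_b,\sigma)\le\frac{z_+}{\sqrt3}\Big(\frac{m_1}{\sqrt3}+\sqrt{\frac{m_2}3}\Big)\le(\sqrt3+\sqrt2)\,\mathsf{mse}_{\rm ind},$$
because $1/\sqrt3<2/3$. Otherwise $b=1/f_{\max}>z_+\sqrt{m_2}$, and the bound in (15) is at most $2m_1+b/3\le2\,\mathsf{mse}_{\rm ind}$. ∎

*Upper bound in Theorem 4.* In (15), take $b=\beta_0$ and use $3m_2\le\beta_0^2+2\beta_0m_1$. Since $z_+^2=6z_+-3$,
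$$\mathsf{mse}(\pi_{\beta_0},\sigma)\le\frac{3+z_+^2}{18}\beta_0+\frac{3z_++z_+^2}9m_1=z_+\frac{\beta_0}3+\Big(z_+-\frac13\Big)m_1\le z_+\,\mathsf{mse}_{\rm ind}.\qquad∎$$

### B. A Converse for Arbitrary Schemes

**Lemma 5.** *For every randomized stopping time $\tau$ of $B$ with $\mathbb E[\tau^2]<\infty$ and every deterministic measurable curve $\varphi$,*
$$\mathbb E\int_0^\tau(B_t-\varphi(t))^2dt\ge\tfrac16\max\{(\mathbb E[\tau])^2,\ z_-^2\,\mathbb E[\tau^2]\}.$$

*Proof.* See Appendix D. ∎

Consider any scheme, and a symmetric server all of whose selected rules satisfy $\mathbb E[V^4]\ge w$. Given the history at the start of a service, the error during that service has the form $B_t-\varphi(t)$ for a fixed curve $\varphi$. Symmetry gives $\mathbb E[B_t1_{\{Y>t\}}]=0$ for every $t$. Hence
$$\mathbb E\int_0^Y(B_t-\varphi(t))^2dt=\tfrac16\mathbb E[V^4]+\mathbb E\int_0^Y\varphi(t)^2dt.\tag{16}$$

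By Lemma 5, applied conditionally, and Jensen's inequality, the idle period $[D_i,G_{i+1})$ costs at least $(\mathbb E[G_{i+1}-D_i])^2/6$. Put $T_n=\mathbb E[D_n]/n$. The expected lengths of the first $n$ idle periods have average $T_n-m_1$. Another application of Jensen's inequality gives
$$\frac{\mathbb E\int_0^{D_n}(W_t-\hat W_t)^2dt}{\mathbb E[D_n]}\ge\frac{(T_n-m_1)^2+w}{6T_n}\ge\max\Big\{\frac{\sqrt w}3,\frac{T_n}6\Big\}-\frac{m_1}3.\tag{17}$$

### C. Extremal Servers

**Lemma 6.** *Let $z\in\{z_+,z_-\}$. There is a sequence of laws of bounded support, each with a symmetric rule, along which $w=\mathbb E[V^4]$ satisfies*
$$\frac w{m_2}\to z^2,\qquad\frac{m_1}{\sqrt{m_2}}\to0,\qquad\Pr[Y>0]\to0,\qquad m_2\to\infty.$$

*Proof.* Define
$$\tau=\begin{cases}\inf\{t\ge1:B_t^2\le z_+t\},&z=z_+,\\ \inf\{t\ge1:B_t^2\ge z_-t\},&z=z_-.\end{cases}$$
Consider the martingale
$$H_t=B_t^4-6tB_t^2+3t^2=(B_t^2-z_+t)(B_t^2-z_-t).$$
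For $1\le t<\tau$ we have $H_t\ge(B_t^2-zt)^2>0$. On $\{1<\tau<\infty\}$ we have $B_\tau^2=z\tau$, and so $H_\tau=0$. Optional stopping gives, for all $n\ge1$,
$$\mathbb E[H_n1_{\{\tau>n\}}]=\mathbb E[H_11_{\{\tau>1\}}]\triangleq\gamma\in(0,\infty).$$

If $\mathbb E[\tau^2]$ were finite, then $\sup_{t\le\tau}|H_t|$ would be integrable by the Burkholder–Davis–Gundy inequality, and the left side would tend to zero. Hence $\tau_n=\min(\tau,n)$ satisfies $\mathbb E[\tau_n^2]\to\infty$. On the other hand,
$$\mathbb E[(B_{\tau_n}^2-z\tau_n)^2]\le\mathbb E[(B_1^2-z)^2]+\gamma .$$
By (4) and (5) with $x=0$, it follows that $\mathbb E[B_{\tau_n}^4]/\mathbb E[\tau_n^2]\to z^2$.

Using an independent coin, let $Y=\tau_n$ with probability $1/n$ and $Y=0$ otherwise. This preserves the last ratio, and $m_1\le\sqrt{m_2/n}$ by the Cauchy–Schwarz inequality. Finally, Brownian scaling multiplies $Y$ and $V^2$ by a common factor, which we choose so that $m_2=n$. ∎

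For $z=z_+$, this server releases most packets at once. Occasionally it holds one, and it continues to hold it, up to a deadline, while the signal stays outside a parabola.

*Proof of Theorem 3(b).* Let the server always use the rule of Lemma 6 with $z=z_+$. Along the sequence, (14) gives
$$\mathsf{mse}_{\rm ind}=(1+o(1))\sqrt{m_2/3}.\tag{18}$$
By (17), every scheme has MSE at least $(\sqrt w-m_1)/3=(z_++o(1))\sqrt{m_2}/3$. The ratio of this bound to (18) tends to $z_+/\sqrt3=\sqrt3+\sqrt2$. ∎

*Sharpness in Theorem 4.* For a server that always uses one symmetric rule, (7) and (8) give
$$\mathsf{mse}(\pi_b,\sigma)=m_1+\frac{\mathbb E[\max(b^2,V^4)]}{6\,\mathbb E[\max(b,V^2)]}.\tag{19}$$
Take the same servers as above and $b=\beta_0$. By Lemma 4, $\beta_0=(1+o(1))\sqrt{3m_2}$. The numerator in (19) is at least $\beta_0^2\Pr[Y=0]+w$, and the denominator is at most $6(\beta_0+m_1)$. The ratio of (19) to (18) is therefore at least $(3+z_+^2)/6-o(1)=z_+-o(1)$. ∎

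### D. Proof of Theorem 5

(a) Apply Lemma 5 conditionally to the whole interval $[D_i,D_{i+1})$, whose length is at least $Y_{i+1}$. The left side of (17) is then at least $T_n/6$ and at least $z_-^2m_2/(6T_n)$. It is therefore also at least their geometric mean. Since $T_n\ge m_1$ and $\liminf T_n\ge1/f_{\max}$,
$$6\,\mathsf{mse}(\pi,\sigma)\ge\max\{m_1,\ 1/f_{\max},\ z_-\sqrt{m_2}\}.$$
By (14), $\mathsf{mse}_{\rm ind}\le(6+2\sqrt3+2\sqrt2)\,\mathsf{mse}(\pi,\sigma)$, and this constant is less than 13.

(b) By (6), we may take $w=z_-^2m_2$ in (17). That bound discarded the last term of (16). For the last-sample estimator and packet $i+1$, this term has mean
$$m_1\mathbb E[(W_{G_{i+1}}-W_{S_i})^2]=m_1\mathbb E[G_{i+1}-S_i]\ge m_1\mathbb E[G_{i+1}-G_i].$$
Over $i<n$, these terms sum to at least $m_1(\mathbb E[D_n]-m_1)$. Restoring them yields
$$\mathsf{mse}(\pi,\sigma)\ge\frac{2m_1}3+\max\Big\{\frac{z_-\sqrt{m_2}}3,\ \frac1{6f_{\max}}\Big\}.$$
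Termwise comparison with (14) gives the factor $\min\{\frac23,\frac{z_-}{\sqrt3},\frac12\}=\sqrt3-\sqrt2$.

For sharpness, use Lemma 6 with $z=z_-$ and the policy $\pi_b$ with $b=\sqrt w$. This policy is eventually feasible, since $w\to\infty$. By (19), its MSE is at most $m_1+\sqrt w/3$. Estimate (18) holds for this sequence as well, and the ratio of the two tends to $z_-/\sqrt3$. ∎

## VII. Numerical Examples

In both examples $m_1=1$, $\kappa=0$, and $f_{\max}=\infty$, and optimality refers to $\Pi_1$.

*Zero-wait sampling can be optimal.* Let $Y$ be the exit time of $B$ from $(-1,1)$. Then $V^2=1$, and (3) gives $\beta=1/2$ and an optimal MSE of $7/6$. The threshold is exceeded at every delivery, so the optimal sampler never waits after a delivery. Under independence, zero-wait sampling is optimal only if $Y=0$ almost surely [1, Theorem 3].

*The sign of the error matters.* Let $\mu$ be the law of the exit time from $(-\frac12,2)$, for which $m_2=29/12$. This rule has $\Pr[V=2]=1/5$ and $\mathbb E[V^3]=3/2$. We compare three servers with this service law.

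1. The independent server has $1.56<\mathsf{mse}_{\rm ind}<1.90$, by (14).
2. A server that chooses between the rule and its reflection by a fair coin has $\beta=\sqrt5-1$, by (3). The optimal MSE is about $1.412$.
3. A server that makes this choice adversarially has $h(x)=|x|+h(0)$. System (2) is solved by $\beta=a^2$, $c=a^2/3+1/(2a)$, and $h(0)=7/6-c$, where $a\approx1.496$ is a root of $a^5+2a^3-3a^2-7a+3$. The minimax MSE is about $2.080$.

In the third case $\beta/c\approx2.07$. So the relation $\beta=3c$, which holds in [1], can fail even though a threshold policy remains optimal.

## VIII. Conclusion

We have examined the sampling problem of [1] when the server may react causally to the signal while preserving the conditional law of each service time. Threshold sampling remains minimax within $\Pi_1$, with an adaptive threshold under a rate constraint. The optimal error can grow by a factor arbitrarily close to $\sqrt3+\sqrt2$, and by no more.

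Three questions remain open. The constant 13 in Theorem 5(a) is not sharp, and we do not know the best one. For a particular service law, we have not determined whether schemes outside $\Pi_1$ lower the minimax value, although they cannot improve the universal factor. Finally, our model excludes servers for which the law of a service time depends on the contents of the packet.

## Appendix A: Proof of Lemma 1

The following processes are martingales:
$$B_t,\quad B_t^2-t,\quad B_t^3-3tB_t,\quad B_t^4-6tB_t^2+3t^2,\quad (x+B_t)^4-6\int_0^t(x+B_s)^2ds.$$
The Burkholder–Davis–Gundy inequality gives $\mathbb E[\sup_{t\le\tau}B_t^4]\le C\,\mathbb E[\tau^2]$. Each stopped martingale is thus dominated by an integrable variable, and optional stopping applies. This proves the first assertions and (4). It also gives
$$3\,\mathbb E[\tau B_\tau]=\mathbb E[B_\tau^3],\qquad6\,\mathbb E[\tau B_\tau^2]=\mathbb E[B_\tau^4]+3\,\mathbb E[\tau^2].$$
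Expanding the square with these identities, we find
$$\mathbb E[(B_\tau^2+2xB_\tau-z\tau)^2]=\Big(1-\frac z3\Big)\mathbb E[B_\tau^4+4xB_\tau^3]+(z^2-z)\mathbb E[\tau^2]+4x^2\mathbb E[\tau].$$
Divide by $2(z-3)$ and add (4). The third and fourth moments cancel. Since $(z-1)/(z-3)=z/3$, the result is (5). ∎

## Appendix B: Proof of Lemma 3

The set $\mathcal H$ is nonempty and convex. By the Arzelà–Ascoli theorem, it is compact for locally uniform convergence. Define
$$(\mathcal Th)(x)=\sup_{\mathcal R}\mathbb E\big[\tfrac23xV^3+u_h(V)\big].$$
This is a supremum of affine functions with slopes in $[-L,L]$ and, by (10), intercepts in $[0,M]$. It is even because $\mathcal R$ is closed under reflection. Since the intercepts are nonnegative, $(\mathcal Th)(x)/x$ is nonincreasing for $x>0$. Hence $\mathcal T$ maps $\mathcal H$ into itself.

To prove continuity, let $h_n\to h$. If $\kappa+h\not\equiv0$, then (9) and (11) confine the minimizers defining $c_{h_n}$ to a compact subset of $(0,\infty)$ for large $n$. So $c_{h_n}\to c_h$. If $\kappa+h\equiv0$, then $\limsup c_{h_n}\le x^2/6$ for every $x>0$, so again $c_{h_n}\to0=c_h$.

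Consequently, the functions $\Psi_{h_n}$ converge locally uniformly. They also tend to infinity as $|x|\to\infty$, uniformly in $n$. Thus $u_{h_n}\to u_h$ locally uniformly. By (10), $|u_{h_n}(x)-u_h(x)|\le2C(1+x^2)$. By (6), $V^2$ is uniformly integrable over $\mathcal R$. It follows that $\mathcal Th_n\to\mathcal Th$ uniformly.

The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. Let $h=\mathcal Th$. If $\kappa+h\equiv0$, then $h(0)\ge\mathbb E[V^4]/6\ge m_1^2/6>0$, a contradiction. Lemma 2 now gives a solution of (2) with $c=c_h$, $u=u_h$, and $\beta=a^2$.

Conversely, take any solution of (2). Its function $h$ is $L$-Lipschitz, and $u=\Psi-\Psi(\sqrt\beta)$ on $\{x^2\ge\beta\}$. Hence $0\le u\le x^4/6+L|x|$, and $h\in\mathcal H$ as above. Since $\Psi\ge0$ has a positive zero, $c=c_h$. Since $c>0$, we have $\kappa+h\not\equiv0$. Lemma 2 then gives $u=u_h$. ∎

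## Appendix C: Proof of Lemma 4

Let $T=\mathbb E[Q]\ge1/f_{\max}$. From $\mathbb E[Q^2]\ge T^2$ we get $\mathsf{mse}_{\rm ind}\ge m_1+1/(6f_{\max})$. Since $Q\ge W_Y^2$, we also have
$$\mathbb E[Q^2]\ge\mathbb E[W_Y^4]+\mathbb E[(Q-W_Y^2)^2]\ge3m_2+(T-m_1)^2\ge2T(\sqrt{3m_2}-m_1).$$
This gives the other lower bound.

By (1), $\mathbb E[Q^2]\le2\beta_0T$, so $\mathsf{mse}_{\rm ind}\le m_1+\beta_0/3$. If $T=1/f_{\max}$, then $\beta_0\le1/f_{\max}$. Otherwise $\mathbb E[Q^2]=2\beta_0T$, which gives $\mathsf{mse}_{\rm ind}=m_1+\beta_0/3$ and $\beta_0^2=\mathbb E[(W_Y^2-\beta_0)_+^2]$. The remaining claims follow from
$$y^2-2\beta_0y\le(y-\beta_0)_+^2\le y^2,\qquad y\ge0.\qquad∎$$

## Appendix D: Proof of Lemma 5

Fix $0<\theta<\delta$, and let $t_k=\theta+k\delta$ for $k\ge0$. Let $\tau'$ be the first $t_k$ with $|B_{t_k}|\ge r_k$. The levels $r_k\in[0,\infty]$ are chosen successively so that $\Pr[\tau'>t_k]=\Pr[\tau>t_k]$. Then $\tau'$ has the law of $\tau$ rounded up to the grid.

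Let $p_k$ and $q_k$ be the sub-probability densities of $B_{t_k}$ on $\{\tau>t_k\}$ and $\{\tau'>t_k\}$, respectively. Let $g_s$ be the $N(0,s)$ density. Then $p_k\le p_{k-1}*g_\delta$, while $q_k$ is the restriction of $q_{k-1}*g_\delta$ to $(-r_k,r_k)$. For $k=0$, both convolutions are replaced by $g_\theta$. Each $q_k$ is even and nonincreasing in $|x|$.

For a Borel set $A$ of finite measure, let $A^*$ be the centered interval of the same measure. We claim that
$$\int_Ap_k\le\int_{A^*}q_k.\tag{20}$$
The Riesz rearrangement inequality [17, Theorem 3.7] states that $\int f_1(f_2*f_3)$ does not decrease when the three nonnegative functions are replaced by their symmetric decreasing rearrangements. Together with (20) for $k-1$, it gives
$$\int_Ap_k\le\int p_{k-1}^*\,(1_{A^*}*g_\delta)\le\int q_{k-1}\,(1_{A^*}*g_\delta)=\int_{A^*}q_{k-1}*g_\delta .$$
The middle step holds because $1_{A^*}*g_\delta$ is a mixture of indicators of centered intervals. We also have $\int_Ap_k\le\int q_k$. The smaller of these two bounds equals $\int_{A^*}q_k$. The case $k=0$ follows in the same way from $\int_Ag_\theta\le\int_{A^*}g_\theta$. This proves (20).

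Apply (20) to the intervals centered at $\varphi(t_k)$. Since $p_k$ and $q_k$ have equal mass, we obtain $\int(x-\varphi(t_k))^2p_k\ge\int x^2q_k$. Therefore
$$\delta\sum_k\mathbb E\big[(B_{t_k}-\varphi(t_k))^21_{\{\tau>t_k\}}\big]\ge\delta\sum_k\int x^2q_k\ge\mathbb E\int_0^{\tau'}B_t^2dt-\frac\delta2\mathbb E[\tau'].$$
By (4), (6), and Jensen's inequality, the right side is at least
$$\tfrac16\max\{(\mathbb E[\tau])^2,\ z_-^2\,\mathbb E[\tau^2]\}-\tfrac\delta2(\mathbb E[\tau]+\delta).$$
Averaging over $\theta\in(0,\delta)$ turns the left side into $\mathbb E\int_0^\tau(B_t-\varphi(t))^2dt$. Letting $\delta\to0$ proves the lemma. ∎
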